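\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\x}{\boldsymbol{x}}

\begin{document}

\title{Learning from Dependent $M$-Tuple Dominant Positive Data and Unlabeled Fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{$M$-tuple dominant positive and unlabeled (MDPU) learning}, one observes tuples in which at least half of the instances are positive, together with single unlabeled instances. The existing theory assumes that the members of a tuple are independent before selection. We remove this assumption. Tuples follow an arbitrary law, instance labels come from a class of VC dimension $d$, and each unlabeled observation is a random fragment of $k$ of the $M$ instances. The goal is to predict dominance with a small error $\varepsilon$. We prove that the worst-case sample complexity drops from exponential in $d$ to at most linear in $d$ at fragment size $k\asymp\min\{M,\sqrt{M\ln(1/\varepsilon)}\}$. As $\varepsilon\to0$, the threshold is exactly $\lceil M/2\rceil$. Thus single unlabeled instances give a linear bound for pairs, but an exponential cost for every $M\ge3$. For fixed small $\varepsilon$ and $\sqrt M\lesssim k\le0.9M$, we show that $d\exp(O((M^2/k)^{1/3}))$ observations suffice, and that this exponent is optimal up to a constant factor when $d$ is large. The upper bounds need no class prior, and the lower bounds hold for all learners.
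\end{abstract}

\section{Introduction}
Labeling every instance of a large data set is often unaffordable, while a coarse statement about a group of instances can be cheap. \emph{Weakly supervised learning} \cite{zhou} studies what can be learned from such information. \emph{Positive-unlabeled (PU) learning} \cite{liu,duplessis} dispenses with negative examples. \emph{Unlabeled-unlabeled learning} \cite{lu} uses two mixtures with different class priors. \emph{Similarity-unlabeled learning} \cite{su}, \emph{pairwise comparison learning} \cite{pcomp} and their \emph{$N$-tuple} extension \cite{ntuple} use groups whose labels satisfy a known constraint. \emph{Learning from label proportions} \cite{scott} uses the fraction of positives in each group.

Qin, Li, Hua and Yang \cite{mdpu} introduced \emph{MDPU learning} for cases in which even a proportion is too much to ask. A clinician reports that most slices of a scan show a tumor, or an analyst reports that most of a scene is flooded. From such tuples and single unlabeled instances, they derive an unbiased risk estimator. The derivation draws the members of a tuple independently and then conditions on dominance. However, slices of one scan and patches of one scene are strongly dependent. Selection by dominance can then change the distribution within each class, and the estimator loses its unbiasedness.

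This paper asks what remains learnable when nothing is assumed about the dependence, and how much of it the unlabeled data must reveal. We let each unlabeled observation be a random \emph{fragment} of $k$ members of a tuple, so that $k=1$ gives the data of \cite{mdpu}. The two extreme cases are understood. For $k=M$, the problem is PU learning on bags \cite{pumil}, for a class of VC dimension $O(d\log M)$ \cite{sabato}. With no unlabeled data it is positive-only learning, where finite VC dimension is not enough \cite{natarajan,surprises}. Related models use unlabeled data with a controlled density ratio \cite{lmz}, additive selection rules with known marginals \cite{hirano}, or labeled examples of which few attributes are seen \cite{rfa}. We know of no earlier distribution-free result for $1\le k<M$.

The contributions are listed below. They concern the realizable case, the error in predicting dominance, and $\varepsilon$ below an absolute constant.
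\begin{itemize}
\item With single unlabeled instances, every VC class is learnable under arbitrary dependence and without a class prior. The worst-case cost is at most linear in $d$ for pairs, and exponential in $d$ for every $M\ge3$.
\item The smallest fragment size that avoids the exponential cost has order $\min\{M,\sqrt{M\ln(1/\varepsilon)}\}$. It equals $\lceil M/2\rceil$ when $\varepsilon$ is exponentially small in $M$.
\item For $\sqrt{M\ln(1/\varepsilon)}\lesssim k\le0.9M$, the cost is at most $d\,e^{O(D)}$, where $D=(M^2\ln^2(1/\varepsilon)/k)^{1/3}$. In the worst case it is at least $e^{\Omega(D)}$ once $d\ge D$. So even fragments containing $90\%$ of each tuple leave a cost of $\exp(\Omega(M^{1/3}))$ for large $d$.
\item For fixed $M\ge3$ and $k=1$, linear classifiers on $\R^{p+1}$ require $\Omega(\varepsilon^{-1-p/2})$ dominant tuples as $\varepsilon\to0$. For $p\ge3$, no method retains the parametric rate.
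\end{itemize}

Several ingredients come from other areas. The scale $\sqrt{M\ln(1/\varepsilon)}$ is familiar from approximate inclusion-exclusion \cite{ln,kls} and small-error approximation of OR \cite{bcwz}, from which we take the device of placing exact zeros next to the threshold. Kanade and Thaler \cite{kt} used one-sided approximations of majority for reliable learning. The cube-root exponent and its Fourier analysis have counterparts in population recovery \cite{dos,psw}. Our lower bounds use a variant of \v{S}palek's dual polynomial \cite{spalek} and the idea of bounded indistinguishability \cite{bivw}. Two indistinguishable laws are not enough here, because a learner can intersect the two candidate rules and be right under both. The main new construction hides one among $2^d$ candidates and defeats every such hedge.

Section II gives the preliminaries. Section III describes the data, the estimator and the upper bounds. Section IV gives the lower bounds, Section V combines the two, and Section VI concludes. The proofs of all lemmas and theorems are in the appendix.

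\section{Preliminaries}
\subsection{Ordinary binary classification}
Let $\HH$ be a class of functions $\X\to\{0,1\}$ of VC dimension at most $d$, where $d\ge1$ and the label $1$ means positive. The usual measurability conditions are assumed. The true labels are given by an unknown $h^*\in\HH$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $(a)_j=a(a-1)\cdots(a-j+1)$, and $\|\cdot\|_1$ for the total variation norm of a signed measure. We use four standard facts.
\begin{itemize}
\item[(F1)] $\HH$ induces at most $(em/d)^d$ labelings of any $m\ge d$ points \cite{mohri}.
\item[(F2)] Suppose a family of sets cuts at most $G$ subsets from any $2n$ points, and $n\ge8/\beta$. The probability that some member of mass greater than $\beta$ misses $n$ i.i.d.\ points is at most $2G\,2^{-\beta n/2}$ \cite{behw}.
\item[(F3)] Suppose a family of functions into $[-B,B]$ takes at most $G$ value vectors on any $n$ points. The expected supremum of the absolute difference between sample means and expectations is at most $2B\sqrt{2\ln(2G)/n}$ \cite{mohri}.
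\item[(F4)] (Paley--Wiener \cite{rudin}.) If $f$ is entire, $|f(y)|=O(e^{\omega|y|})$ on $\mathbb C$, and $f\in L^2(\R)$, then $f(y)=\int_{-\omega}^{\omega}e^{i\theta y}g(\theta)\,d\theta$ with $2\pi\|g\|_2^2=\|f\|_2^2$.
\end{itemize}

\subsection{Dominant positive tuples}
Fix $M\ge2$ and put $r=\lceil M/2\rceil$. For $\x=(x^1,\dots,x^M)$, let $S_h(\x)=\sum_ih(x^i)$. The tuple is \emph{dominant for $h$} if $S_h(\x)\ge r$.

For $1\le k\le M$, a \emph{$k$-fragment} of $\x$ consists of $k$ of its members, drawn in order, uniformly and without replacement. If $\x$ has law $P$, the fragment has law $P^{[k]}$. This notation extends linearly to signed measures.

\section{Learning from Dependent Dominant Positive Data and Unlabeled Fragments}
\subsection{Data Generation Process}
A \emph{problem} is a pair $(P,h^*)$, where $P$ is an arbitrary law on $\X^M$, $h^*\in\HH$, and $Z=P(S_{h^*}\ge r)>0$. The learner receives two independent i.i.d.\ samples, of sizes $n,n_U\ge1$:
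\begin{equation}
\x_1,\dots,\x_n\sim P(\,\cdot\mid S_{h^*}\ge r),\qquad
\boldsymbol u_1,\dots,\boldsymbol u_{n_U}\sim P^{[k]}.
\end{equation}
If the coordinates of $P$ are i.i.d.\ and $k=1$, this is the model of \cite{mdpu} with deterministic labels.

For $f:\X^M\to\{0,1\}$ and $g:\X\to\{0,1\}$, define
\begin{equation}
R(f)=P\big(f\ne\I\{S_{h^*}\ge r\}\big),\qquad R_{\rm ins}(g)=P^{[1]}(g\ne h^*).
\end{equation}
A learner \emph{$\varepsilon$-learns} $\HH$ if, on every problem, it returns an $f$ with $R(f)\le\varepsilon$ with probability at least $3/4$. It may be randomized, and neither the form of $f$ nor the running time is restricted.

We use the tuple risk $R$ because $R_{\rm ins}$ cannot be controlled for arbitrary $P$, even from complete tuples with dominance labels. If a positive and a negative instance always occur together, exchanging their labels changes no dominance label. Our main lower bounds also cover $R_{\rm ins}$, on problems where this obstruction is absent.

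Throughout, $0<\varepsilon\le1/3$ and
\begin{equation}
\ell=\ln(1/\varepsilon),\qquad D=\big(M^2\ell^2/k\big)^{1/3}.
\end{equation}

\subsection{Unbiased Estimator of a Surrogate Risk}
Dominant tuples directly expose the false negatives of a hypothesis. The difficulty is its false positive rate
\[
\mathrm{FP}(h)=P(S_h\ge r,\ S_{h^*}<r),
\]
since non-dominant tuples are seen only through fragments.

\begin{definition}
For $\varphi:\{0,1\}^k\to\R$, let $\Phi(S)$ be the mean of $\varphi$ on a $k$-fragment of a binary string of length $M$ with $S$ ones. For $B\ge1$, call $\varphi$ a \emph{$(B,\delta)$-surrogate} if $|\varphi|\le B$ and
\[
|\Phi(S)|\le\delta\quad(0\le S<r),\qquad \Phi(S)\ge1-\delta\quad(r\le S\le M).
\]
\end{definition}

The function $\Phi$ may be very large on dominant tuples, because their contribution can be estimated and subtracted. For $z\in[0,1]$, put
\begin{equation}
\hat R_z(h)=\frac1{n_U}\sum_{j=1}^{n_U}\varphi\big(h(u_j^1),\dots,h(u_j^k)\big)-\frac zn\sum_{i=1}^n\Phi\big(S_h(\x_i)\big).
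\end{equation}

\begin{lemma}\label{lem:ure}
On every problem, $\hat R_Z(h)$ is an unbiased estimator of $R_\varphi(h)=\E_P[\Phi(S_h)\I\{S_{h^*}<r\}]$. If $\varphi$ is a $(B,\delta)$-surrogate, then $R_\varphi(h^*)\le\delta$, and $\mathrm{FP}(h)\le R_\varphi(h)+\delta$ for all $h$.
\end{lemma}

\begin{lemma}\label{lem:sur}
If $k\ge r$, there is a $\big(\binom Mr,0\big)$-surrogate. There is an absolute constant $C_0$ such that, if $k\ge C_0\sqrt{M\ell}$, there is an $(e^{CD},\varepsilon)$-surrogate.
\end{lemma}

\subsection{Sample Complexity Bound}
Call $h$ \emph{consistent} if every $\x_i$ is dominant for $h$. For each $z$ in a grid, the learner minimizes $\hat R_z$ over the consistent hypotheses. It declares a tuple dominant only if all of these minimizers do, which removes the need to know $Z$. Intersecting consistent hypotheses is a classical device in positive-only learning \cite{natarajan,lmz}. Part (i) below uses the same device with a longer list.

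\begin{theorem}\label{thm:upper}
There is an absolute constant $C_1$ such that every class of VC dimension at most $d$ can be $\varepsilon$-learned, without knowledge of $Z$ or of the class prior, with $n$ and $n_U$ at most
\begin{enumerate}
\item[(i)] $(M/\varepsilon)^{Cd}$, for every $k\ge1$;
\item[(ii)] $C\,4^Md\,\varepsilon^{-2}(M+\ell)$, if $k\ge M/2$;
\item[(iii)] $d\,e^{CD}$, if $k\ge C_1\sqrt{M\ell}$.
\end{enumerate}
In (ii) and (iii), if $Z$ is known, the output can be the dominance rule of a single $\hat h\in\HH$.
\end{theorem}

\section{Lower Bounds}
\subsection{Hiding One Hypothesis among Many}
Let $N$ be even. Consider hypotheses $h_1,\dots,h_N$, and points $\mathbf 0,\mathbf 1\in\X$ that all of them label $0$ and $1$, respectively.

\begin{definition}
A \emph{$(W,\gamma)$-hiding system} consists of probability laws $E_1,\dots,E_N,\Gamma$ and signed measures $\Lambda_1,\dots,\Lambda_N$ of total mass one, all on $\X^M$, such that for every $t$:
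\begin{enumerate}
\item[(H1)] a tuple from $E_t$ is almost surely non-dominant for $h_t$ and dominant for every other $h_s$;
\item[(H2)] a tuple from $\Gamma$ is almost surely non-dominant for every $h_s$;
\item[(H3)] $|\Lambda_t|\le W\Gamma$ and $\|(E_t-\Lambda_t)^{[k]}\|_1\le\gamma$.
\end{enumerate}
Write $\bar E=N^{-1}\sum_tE_t$. The system is \emph{separated} if $\bar E^{[1]}(h_s\ne h_t)\ge1/5$ whenever $s\ne t$.
\end{definition}

A complete tuple from $E_t$ reveals $t$. Condition (H3) lets us cancel its trace in the fragments by reweighting the harmless background $\Gamma$.

\begin{lemma}\label{lem:red}
Given a $(W,\gamma)$-hiding system with $24\varepsilon W\le1$, there are problems $(P_t,h_t)$, $1\le t\le N$, with $Z=1/2$ and the following properties.
\begin{enumerate}
\item[(a)] A learner that achieves $R\le\varepsilon$ with probability $3/4$ on each of them has $n\ge N/(192\varepsilon)$ or $n_U\gamma\ge1/8$. For a separated system, the same holds for $R_{\rm ins}$.
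\item[(b)] If $\gamma=0$, then $P_t^{[k]}$ does not depend on $t$.
\item[(c)] With probability at least $3/4$, a sample of $\lceil1/\varepsilon\rceil$ complete tuples from $P_t$, with their dominance labels, determines $t$.
\end{enumerate}
\end{lemma}

The first construction works whenever fragments are shorter than half a tuple.

\begin{lemma}\label{lem:pad}
Let $k<M/2$. Suppose that $E_1,\dots,E_N$ satisfy (H1), and that $E_t^{[k]}\le KQ$ for all $t$, where $Q$ is one probability law on $\X^k$. Then they extend to a $(3^MK,0)$-hiding system.
\end{lemma}

The factor $3^M$ limits this construction to very small errors. Reaching constant error requires the following coefficients.

\begin{lemma}\label{lem:dual}
There is an absolute constant $w>1$ with the following property. For all integers $q\ge2$ and $\lambda\ge1$, there are reals $\beta_0=1,\beta_1,\dots,\beta_J$, where $J=\lambda q^2$, such that
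\[
\sum_j(2j+1)|\beta_j|\le w^\lambda,\qquad \sum_j\beta_j\,p(j)=0\quad\text{for all polynomials $p$ of degree at most }\lambda q .
\]
\end{lemma}

The \emph{coordinate class} consists of the functions $h_t(x)=x_t$ on $\X=\{0,1\}^N$. For $N=2^d$, its VC dimension is at most $d$.

\begin{lemma}\label{lem:main}
Let $M\ge100$, $k\le0.9M$, $q\ge2$, $\lambda\ge1$ and $\lambda q^2\le M/10$. The coordinate class has a separated $(4w^\lambda,\gamma)$-hiding system with
\begin{equation}\label{eq:gamma}
\gamma=(M+1)^5\,w^\lambda\max\Big\{2^{-\lambda q},\ \exp\Big(-\frac{c_0M^2}{kq^2}\Big)\Big\},
\end{equation}
where $c_0>0$ is an absolute constant. If $k\le\lambda q$, one can take $\gamma=0$.
\end{lemma}

\subsection{Short Fragments}
\begin{theorem}\label{thm:short}
There is an absolute constant $C_2$ with the following property. Let $k<M/2$ and $\ell\ge C_2(1+k^2/M)$. For every $d$, there are a class of VC dimension at most $d$ and a family of problems on which achieving $R\le\varepsilon$, or $R_{\rm ins}\le\varepsilon$, with probability $3/4$ requires
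\[
n\ge\frac{2^d}{192\,\varepsilon}.
\]
This holds even if the learner is told $P^{[k]}$, $Z$ and the class prior. On the same problems, $\lceil1/\varepsilon\rceil$ complete tuples with dominance labels determine $h^*$ with probability at least $3/4$.
\end{theorem}

The failure at $k<M/2$ also occurs for the most common class of all.

\begin{theorem}\label{thm:lin}
Let $k<M/2$, and let $\HH$ be the class of affine halfspaces of $\R^{p+1}$, $p\ge1$. There is a constant $c_{M,p}>0$ such that, for $\varepsilon\le c_{M,p}$, every learner that $\varepsilon$-learns $\HH$ needs
\[
n\ge c_{M,p}\,\varepsilon^{-1-p/(2k)},
\]
even if it is told $P^{[k]}$ and $Z$.
\end{theorem}

\subsection{Long Fragments}
\begin{theorem}\label{thm:long}
There is an absolute constant $\varepsilon_0>0$ with the following property. Let $k\le0.9M$ and $e^{-M}\le\varepsilon\le\varepsilon_0$. For every $d$, there is a class of VC dimension at most $d$ for which $\varepsilon$-learning requires
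\[
n\ge\frac{2^d}{192\,\varepsilon}\qquad\text{or}\qquad n_U\ge c\,e^{cD}.
\]
\end{theorem}

\section{Consequences}
Let $\mathcal N(M,k,d,\varepsilon)$ be the smallest $n+n_U$ that suffices to $\varepsilon$-learn every class of VC dimension at most $d$. Let $k^*(M,\varepsilon)$ be the smallest $k\ge1$ for which $\mathcal N$ grows at most polynomially in $d$. In this section, $\varepsilon$ is below a suitable absolute constant.

\subsection{The Threshold in the Fragment Size}
\begin{corollary}
We have $k^*(M,\varepsilon)\asymp\min\{M,\sqrt{M\ell}\}$, and $k^*(M,\varepsilon)=\lceil M/2\rceil$ when $\varepsilon\le e^{-CM}$. If $C_1\sqrt{M\ell}\le k\le0.9M$ and $d\ge D$, then
\[
c\,e^{cD}\le\mathcal N(M,k,d,\varepsilon)\le d\,e^{CD}.
\]
\end{corollary}

The upper bounds are Theorem \ref{thm:upper}(ii) and (iii). Once $\ell\ge2C_2$, Theorem \ref{thm:short} excludes every $k<M/2$ with $k^2\le M\ell/(2C_2)$. The last lower bound is Theorem \ref{thm:long}.

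\subsection{Pairwise and Triple Data}
Setting $k=1$ in Theorems \ref{thm:upper} and \ref{thm:short} gives the answer for the data of \cite{mdpu}.

\begin{corollary}
For pairs, $\mathcal N(2,1,d,\varepsilon)\le Cd\,\varepsilon^{-2}\ln(1/\varepsilon)$. For every $M\ge3$,
\[
\frac{2^d}{192\,\varepsilon}\le\mathcal N(M,1,d,\varepsilon)\le(M/\varepsilon)^{Cd}.
\]
\end{corollary}

Pairs and triples, the two cases tested in \cite{mdpu}, therefore lie on opposite sides of the threshold. Both members of a non-dominant pair are negative, and this property can be checked one instance at a time. A non-dominant triple may contain a positive member, which leaves room for the cancellation in (H3).

\section{Conclusion}
In the realizable case, dominance can be learned from dominant tuples and single unlabeled instances with no independence assumption. Beyond pairs, however, the worst-case cost is exponential in the VC dimension. Unlabeled fragments of size about $\sqrt{M\ln(1/\varepsilon)}$, and never more than $\lceil M/2\rceil$, are necessary and sufficient to remove this cost. Our upper bounds do not treat noisy labels or running time. The constant in the square-root threshold and the base of the exponential in $d$ remain open.

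\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ure}}
Given a tuple $\x$, the mean of $\varphi$ on the $h$-labels of its fragment is $\Phi(S_h(\x))$. Hence the first term of $\hat R_Z(h)$ has mean $\E_P\Phi(S_h)$. The subtracted term has mean $\E_P[\Phi(S_h)\I\{S_{h^*}\ge r\}]$, and the difference is $R_\varphi(h)$. The two inequalities follow from $\Phi(S)\le\delta$ for $S<r$, and from $\I\{S\ge r\}\le\Phi(S)+\delta$ for all $S$. \qed

\subsection{Proof of Lemma \ref{lem:sur}}
If $k\ge r$, take $\varphi(y)=\binom Mr y_1\cdots y_r$. Then $\Phi(S)=\binom Sr$, as required.

Now let $k\ge C_0\sqrt{M\ell}$ with $C_0\ge1$. Since $k\le M$, we have $1\le\ell\le M$, and so
\begin{equation}\label{eq:D}
\max\{\ell,M^{1/3}\}\le D\le C_0^{-4/3}k .
\end{equation}
The constants $C$ below do not depend on $C_0$.

\emph{Step 1: a one-sided approximation.} Put $\lambda=\lceil\ell\rceil+1$ and $L=\lceil D^2/\ell\rceil+\lambda$. Then $2\le\lambda\le3\ell$ and $\max\{\lambda,D^2/\ell\}\le L\le5D^2/\ell$. With $\tau=e/\sqrt{\lambda L}$ and $u=\sqrt{y(y-L)}$, define
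\[
f(y)=\Big(\frac{\sin\tau u}{\tau u}\Big)^{\lambda}\prod_{j=1}^{\lambda}\cos\frac{\pi u}{2\sqrt{j(j+L)}} .
\]
Each factor is even in $u$, so $f$ is entire in $y$ and real on $\R$. It has the following properties.
\begin{itemize}
\item On $[0,L]$, $u$ is imaginary, so every factor is at least $1$.
\item For real $y\notin[0,L]$, $|f(y)|\le\min\{1,(\tau u)^{-\lambda}\}$.
\item $f(-j)=0$ for $j=1,\dots,\lambda$, and $|f(y)|\le e^{-\lambda}$ for $y\le-\lambda$.
\item For $m\ge1$ and $y\le-mL$, we have $\tau u\ge em$, so $|f(y)|\le(em)^{-\lambda}$.
\end{itemize}
Let $F(S)=\sum_{m=0}^Mf(S-r-mL)^2$. Then $F(S)\ge1$ for $r\le S\le M$. For integers $S<r$,
\[
0\le F(S)\le e^{-2\lambda}\Big(1+\sum_{m\ge1}m^{-4}\Big)\le\varepsilon/2 .
\]

\emph{Step 2: its spectrum.} The coefficients of $u$ in the factors of $f$ sum to at most $(e+\pi)\sqrt{\lambda/L}\le\omega:=6\sqrt{\lambda/L}$. Hence $|f(y)|\le e^{\omega|u|}\le e^{\omega(|y|+L)}$ on $\mathbb C$. On $[0,L]$ we have $|u|\le L/2$. Elsewhere on $\R$, $u$ is at least the distance to $[0,L]$. Therefore $\|f\|_2^2\le Le^{\omega L}+4/\tau$. By (F4) and Cauchy--Schwarz, $f(y)=\int_{-\omega}^\omega e^{i\theta y}g(\theta)\,d\theta$ with
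\[
\|g\|_1^2\le\frac\omega\pi\|f\|_2^2\le\omega Le^{\omega L}+4\omega/\tau .
\]
Here $\omega L\le24D$ and $\omega/\tau=6\lambda/e$. Squaring $f$, summing its shifts and using \eqref{eq:D} gives
\[
F(S)=\int_{-2\omega}^{2\omega}e^{i\theta S}\sigma(\theta)\,d\theta,\qquad\|\sigma\|_1\le(M+1)\|g\|_1^2\le e^{CD}.
\]

\emph{Step 3: estimation from a thinned string.} Let $\rho=k/(2M)$, $A\sim\mathrm{Bin}(S,\rho)$ and $z_\theta=1+(e^{i\theta}-1)/\rho$. Then $\E z_\theta^A=e^{i\theta S}$. For $|\theta|\le2\omega$,
\[
\E|z_\theta|^{2A}=\Big(1+\frac{1-\rho}\rho|e^{i\theta}-1|^2\Big)^S\le\exp\Big(\frac{8M^2\omega^2}k\Big)\le e^{CD},
\]
because $\omega^2\le108\ell^2/D^2$ and $M^2\ell^2/k=D^3$. Set $\psi(a)=\mathrm{Re}\int z_\theta^a\sigma(\theta)\,d\theta$. Then $\E\psi(A)=F(S)$. Minkowski's inequality gives $\E\psi(A)^2\le V:=e^{CD}$ for all $0\le S\le M$.

\emph{Step 4: truncation.} Let $B=4V/\varepsilon$, $\tilde\psi=\psi\,\I\{|\psi|\le B\}$ and $K\sim\mathrm{Bin}(M,\rho)$. Define
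\[
\varphi(y_1,\dots,y_k)=\sum_{j=0}^k\Pr(K=j)\,\tilde\psi(y_1+\dots+y_j).
\]
Then $|\varphi|\le B\le e^{CD}$. In a randomly permuted string with $S$ ones, the sum of the first $K$ entries has law $\mathrm{Bin}(S,\rho)$. Chernoff's bound gives $\Pr(K>k)\le e^{-k/6}$. Thus
\[
|\Phi(S)-F(S)|\le V/B+\sqrt{Ve^{-k/6}} .
\]
By \eqref{eq:D}, this is at most $\varepsilon/2$ when $C_0$ is large enough. With Step 1, $\varphi$ is a $(B,\varepsilon)$-surrogate. \qed

\subsection{Proof of Theorem \ref{thm:upper}}
By (F1), the counts $S_h$ take at most $(emM/d)^d$ value vectors on any $m\ge d$ tuples. The same bound holds for the labelings of $m$ fragments. Fix $T\ge1$. By (F2), if
\begin{equation}\label{eq:list}
n\ge C\,\frac{dT}\varepsilon\ln\frac{MT}\varepsilon,
\end{equation}
then with probability at least $7/8$ every consistent $h$ satisfies $P(S_h<r\mid S_{h^*}\ge r)\le\varepsilon/(2T)$. On this event, let $f$ be the conjunction of the dominance rules of any list of at most $T$ consistent hypotheses. Its false negatives have mass at most $\varepsilon/2$. Its false positives have mass at most $\mathrm{FP}(h)$ for each $h$ on the list. It is therefore enough to find a list that, with probability at least $7/8$, contains an $h$ with $\mathrm{FP}(h)\le\varepsilon/2$.

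(i) Keep one point from each fragment, and take $n_U=\lceil C(dM/\varepsilon)\ln(M/\varepsilon)\rceil$. By (F2), with probability at least $7/8$ every $h$ that agrees with $h^*$ on these points has $R_{\rm ins}(h)\le\varepsilon/(2M)$. For each labeling of these points that some consistent hypothesis realizes, list one such hypothesis. By (F1), we may take $T\le(M/\varepsilon)^{Cd}$. Since $h^*$ is consistent, some listed $h$ agrees with it on the points. For this $h$, $\mathrm{FP}(h)\le MR_{\rm ins}(h)\le\varepsilon/2$. Now apply \eqref{eq:list}.

(ii) and (iii). Let $\delta=\varepsilon/12$, and let $\varphi$ be a $(B,\delta)$-surrogate. Take
\begin{equation}\label{eq:n}
n=n_U=\big\lceil Cd(B/\varepsilon)^2\ln(MB/\varepsilon)\big\rceil .
\end{equation}
By (F3) and Markov's inequality, $\sup_h|\hat R_Z(h)-R_\varphi(h)|\le\delta$ with probability at least $7/8$. For each multiple $z$ of $\delta/B$ in $[0,1]$, list a minimizer $\hat h_z$ of $\hat R_z$ among the consistent hypotheses. Then $T\le1+B/\delta$, so \eqref{eq:list} holds.

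Some grid point $z$ has $|z-Z|\le\delta/B$, and then $\sup_h|\hat R_z(h)-R_\varphi(h)|\le2\delta$. Since $h^*$ is consistent, Lemma \ref{lem:ure} gives
\[
\mathrm{FP}(\hat h_z)\le R_\varphi(\hat h_z)+\delta\le R_\varphi(h^*)+5\delta\le6\delta=\varepsilon/2 .
\]
If $Z$ is known, the single hypothesis $\hat h_Z$ suffices. Finally, apply Lemma \ref{lem:sur} with $\delta$ in place of $\varepsilon$, noting that $\ln(1/\delta)\le4\ell$. Substituting $B\le2^M$ in \eqref{eq:n} gives (ii). Substituting $B\le e^{CD}$ and using $D\ge\max\{\ell,M^{1/3}\}$ gives (iii). \qed

\subsection{Proof of Lemma \ref{lem:red}}
Let $\alpha=24\varepsilon$. Since $\Lambda_t$ has mass one, $W\ge1$, and so $\alpha\le1/W\le1$. Let $\Delta$ be the point mass at $(\mathbf 1,\dots,\mathbf 1)$, and define
\begin{align*}
\bar P^+&=(1-\alpha)\Delta+\alpha\bar E, &P_t^+&=\bar P^++\frac\alpha N(\Delta-E_t),\\
P_t^-&=\alpha E_t-\alpha\Big(1-\frac1N\Big)\Lambda_t+\Big(1-\frac\alpha N\Big)\Gamma, &P_t&=\tfrac12(P_t^++P_t^-).
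\end{align*}
The measure $P_t^+$ is a mixture of $\Delta$ and the $E_s$ with $s\ne t$, so its tuples are dominant for $h_t$. The measure $P_t^-$ has mass one. It satisfies $P_t^-\ge\alpha E_t$, because $\alpha W(1-1/N)\le1-\alpha/N$. By (H1)--(H3), its tuples are non-dominant for $h_t$. Thus $(P_t,h_t)$ is a problem with $Z=1/2$ and dominant law $P_t^+$. Moreover,
\[
P_t=\bar P+\frac\alpha2\Big(1-\frac1N\Big)(E_t-\Lambda_t),\qquad
\bar P=\frac12\Big(\bar P^++\frac\alpha N\Delta+\Big(1-\frac\alpha N\Big)\Gamma\Big),
\]
and $\bar P$ is a probability law that does not depend on $t$. This proves (b). It also shows that the law of the data in problem $t$ is within total variation distance $n\alpha/N+n_U\gamma$ of the reference law $(\bar P^+)^{\otimes n}\otimes(\bar P^{[k]})^{\otimes n_U}$.

We claim that a fixed output succeeds on at most $N/2$ of the problems. For a tuple rule $f$, put $a_s=E_s(f=1)$. In problem $t$,
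\[
R(f)\ge\frac\alpha2a_t+\frac\alpha{2N}\sum_{s\ne t}(1-a_s).
\]
Success therefore forces $a_t\le1/12$ and $\sum_{s\ne t}(1-a_s)\le N/12$. If $f$ succeeds on $m\ge1$ problems, then $11(m-1)\le N$. Since $N$ is even, $m\le N/2$.

For an instance rule $g$, note that $P_t\ge(\alpha/2)\bar E$. Success in problem $t$ forces $\bar E^{[1]}(g\ne h_t)\le1/12$. In a separated system this holds for at most one $t$, which proves the claim.

Averaging over $t$, the success probability is at most $1/2+n\alpha/N+n_U\gamma$. If it is at least $3/4$, one of the last two terms is at least $1/8$. This proves (a), also for a learner that is given any information common to all $t$.

Finally, with probability at least $\alpha/2=12\varepsilon$, a tuple from $P_t$ is non-dominant for $h_t$ alone. One such tuple with its label determines $t$. Since $(1-12\varepsilon)^{1/\varepsilon}\le e^{-12}$, (c) follows. \qed

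\subsection{Proof of Lemma \ref{lem:pad}}
For $0\le j\le M$, define $E_{t,j}$ by taking a $j$-fragment from $E_t$, adding $M-j$ copies of $\mathbf 0$, and shuffling. Consider a $k$-fragment of $E_{t,j}$. A prescribed set of $i$ positions is exactly the set occupied by retained points with probability $(j)_i(M-j)_{k-i}/(M)_k$. Given this event, those points have law $E_t^{[i]}$. So $E_{t,j}^{[k]}$ is a polynomial in $j$ of degree at most $k$, and it equals $E_t^{[k]}$ at $j=M$. Lagrange interpolation gives
\[
E_t^{[k]}=\sum_{j=0}^k\mu_jE_{t,j}^{[k]},\qquad \mu_j=\prod_{0\le i\le k,\ i\ne j}\frac{M-i}{j-i}.
\]
Here $\sum_j\mu_j=1$ and $\sum_j|\mu_j|\le\binom Mk\sum_j\binom kj\le3^M$. Put $\Lambda_t=\sum_{j\le k}\mu_jE_{t,j}$.

For $j\le k$, define $Q_j$ by taking the first $j$ points of a draw from $Q$, adding $M-j$ copies of $\mathbf 0$, and shuffling. Then $E_{t,j}\le KQ_j$. Let $\Gamma$ be the probability law proportional to $\sum_{j\le k}|\mu_j|Q_j$. This gives (H3) with $W=3^MK$ and $\gamma=0$. A tuple from $\Gamma$ has at most $k<r$ members other than $\mathbf 0$, which gives (H2). \qed

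\subsection{Proof of Lemma \ref{lem:dual}}
Let $A=\{0,1,4,\dots,q^2\}\cup\{2,3\}$, a set of $q+3$ integers. For $x\in A$, put
\[
b_x=\prod_{y\in A\setminus\{0\}}(-y)\Big/\prod_{y\in A\setminus\{x\}}(x-y).
\]
Then $b_0=1$. The sum $\sum_xb_xp(x)$ is a multiple of a divided difference, so it vanishes when $\deg p\le q+1$. For $1\le i\le q$ and $x\in\{2,3\}$,
\begin{align*}
|b_{i^2}|&=\frac{2(q!)^2}{(q-i)!\,(q+i)!}\cdot\frac6{|(i^2-2)(i^2-3)|}\le\frac{12}{|(i^2-2)(i^2-3)|},\\
|b_x|&=\frac6x\prod_{m=1}^q\frac{m^2}{|m^2-x|}\le3\prod_{m\ge2}\Big(1-\frac3{m^2}\Big)^{-1}<\infty .
\end{align*}
Hence $\sum_x(2x+1)|b_x|\le w$ for an absolute constant $w$.

Define $\sum_j\beta_j\zeta^j=(\sum_xb_x\zeta^x)^\lambda$. This polynomial has constant term $1$, degree $\lambda q^2$, and a zero of order at least $\lambda(q+2)$ at $\zeta=1$. The zero gives the required orthogonality. The bound $w^\lambda$ follows from $2(x+y)+1\le(2x+1)(2y+1)$ for $x,y\ge0$. \qed

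\subsection{Proof of Lemma \ref{lem:main}}
View a tuple as an $M\times N$ binary matrix, so that $S_{h_s}$ is the sum of column $s$. Let $b=\lfloor M/4\rfloor$, and take $\beta_0,\dots,\beta_J$ from Lemma \ref{lem:dual}. Note that $J\le M/10\le b-1$.

\emph{Step 1: the construction.} For $0\le j\le J$, let $G_j$ be the law of a matrix with the following rows, in random order:
\[
M-r-b+3j\ \text{ rows }\mathbf 0,\qquad r-b-j\ \text{ rows }\mathbf 1,\qquad 2b-2j\ \text{ mixed rows}.
\]
The mixed rows are filled independently for each column, using the first $2b-2j$ entries of a uniformly random string with $b$ ones and $b$ zeros. Define $G_{j,t}$ in the same way, except that column $t$ of the mixed rows is a uniformly random string with exactly $b-j-1$ ones.

Put $E_t=G_{0,t}$. Column $t$ has sum $r-1$ and every other column has sum $r$, so (H1) holds. Under any $E_u$, two distinct entries of a mixed row are independent, and at least one of them is a fair bit. Hence $\bar E^{[1]}(h_s\ne h_t)=b/M\ge1/5$, and the system will be separated.

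For $j\ge1$, every column of $G_j$ has sum at most $r-j<r$. Also, $G_{j,t}$ is $G_j$ conditioned on the event that the $2j$ unused entries for column $t$ contain $j+1$ ones. This event has probability
\[
\frac{\binom b{j+1}\binom b{j-1}}{\binom{2b}{2j}}=\frac{j(b-j)}{(j+1)(b-j+1)}\cdot\frac{\binom bj^2}{\binom{2b}{2j}}\ge\frac1{4(2j+1)},
\]
because $j$ is the mode of a hypergeometric law on at most $2j+1$ values. So $G_{j,t}\le4(2j+1)G_j$. Put
\[
\Lambda_t=-\sum_{j\ge1}\beta_jG_{j,t},\qquad\Gamma\propto\sum_{j\ge1}(2j+1)|\beta_j|G_j .
\]
Then $\Lambda_t$ has mass $\beta_0=1$, (H2) holds, and $|\Lambda_t|\le4w^\lambda\Gamma$.

\emph{Step 2: exact cancellation.} We have $E_t-\Lambda_t=\sum_{j\ge0}\beta_jG_{j,t}$. Give each row of $G_{j,t}$ one of four types, according to how it was generated: a row $\mathbf 0$, a row $\mathbf 1$, a mixed row with entry $1$ in column $t$, or a mixed row with entry $0$ in column $t$. The numbers of rows of these types are
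\[
(\nu_1(j),\dots,\nu_4(j))=(M-r-b+3j,\ r-b-j,\ b-1-j,\ b+1-j).
\]
Each of them is at least $b-1-J\ge M/10$.

Let $Q_j$ be the law of the sequence of types in a $k$-fragment. Given this sequence, each column $s\ne t$ of the sampled mixed rows is an independent sample without replacement from $b$ ones and $b$ zeros. This conditional law does not depend on $j$. Therefore
\[
\|(E_t-\Lambda_t)^{[k]}\|_1\le\Big\|\sum_j\beta_jQ_j\Big\|_1 .
\]
A sequence with $k_a$ rows of type $a$ has probability $\prod_a(\nu_a(j))_{k_a}/(M)_k$, which is a polynomial in $j$ of degree at most $k$. If $k\le\lambda q$, the right side vanishes by Lemma \ref{lem:dual}.

\emph{Step 3: approximate cancellation.} Keep each row independently with probability $\rho=k/M\le0.9$. Let $T_j$ be the law of the numbers of kept rows of the four types. Exactly $k$ rows are kept with a probability that does not depend on $j$. This probability is at least $1/(M+1)$, since $k$ is the mode. On that event the kept rows, randomly ordered, form a $k$-fragment. Thus
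\[
\Big\|\sum_j\beta_jQ_j\Big\|_1\le(M+1)\Big\|\sum_j\beta_jT_j\Big\|_1\le(M+1)^5\sup_{\theta\in\R^4}|\chi(\theta)|.
\]
The second inequality is Fourier inversion on a support of at most $(M+1)^4$ points, with
\[
\chi(\theta)=\sum_j\beta_j\prod_{a=1}^4\zeta_a^{\nu_a(j)},\qquad\zeta_a=1-\rho+\rho e^{i\theta_a}.
\]
Let $\tau=\max_a|\zeta_a-1|$. We have $|\zeta_a|^2=1-\frac{1-\rho}\rho|\zeta_a-1|^2$ and $\frac{1-\rho}{\rho}\ge\frac{M}{10k}$. If $\tau\ge1/(24eq)$, it follows that
\[
|\chi(\theta)|\le w^\lambda\exp\Big(-\frac{M^2\tau^2}{200k}\Big)\le w^\lambda\exp\Big(-\frac{c_0M^2}{kq^2}\Big).
\]
Otherwise, put $\xi=3\log\zeta_1-\log\zeta_2-\log\zeta_3-\log\zeta_4$, with principal logarithms. Then $|\xi|\le12\tau$, so $J|\xi|\le\lambda q/(2e)$. The Taylor terms of degree at most $\lambda q$ cancel by Lemma \ref{lem:dual}. Using $m!\ge(m/e)^m$, we obtain
\[
|\chi(\theta)|\le\Big|\sum_j\beta_je^{j\xi}\Big|\le w^\lambda\sum_{m>\lambda q}\frac{(J|\xi|)^m}{m!}\le w^\lambda\sum_{m>\lambda q}2^{-m}=w^\lambda2^{-\lambda q}.
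\]
The two cases give \eqref{eq:gamma}. \qed

\subsection{Proof of Theorem \ref{thm:short}}
Use the coordinate class with $N=2^d$. We construct a separated $(W,0)$-hiding system with $W\le\exp(C(1+k^2/M))$.

Suppose first that $k\le M/100$, so that $M\ge100$. Put
\[
q=\min\{k+1,\lfloor M/(40k)\rfloor\}\ge2,\qquad\lambda=\lceil k/q\rceil .
\]
Then $\lambda q\ge k$, $\lambda q^2\le kq+q^2\le3kq\le M/10$, and $\lambda\le1+80k^2/M$. Lemma \ref{lem:main} supplies the system.

Suppose next that $M/100<k<M/2$. Under $E_t$, let the columns be independent. Column $t$ is a uniformly random string with $r-1$ ones, and every other column is a uniformly random string with $r$ ones. Then (H1) holds. Since $1/2\le r/M\le2/3$, two distinct entries of a row differ with probability at least $1/3$, which gives separation.

Let $Q$ be the fragment law when all columns are independent uniform strings with $r$ ones. Since $k\le r-1\le M-r$, every pattern of length $k$ occurs in such a column with probability at least $1/\binom Mr$. Hence $E_t^{[k]}\le2^MQ$. Lemma \ref{lem:pad} gives $W=6^M\le\exp(Ck^2/M)$.

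In both cases $24\varepsilon W\le1$ when $C_2$ is large enough, so Lemma \ref{lem:red} applies with $\gamma=0$. The law $P_t^{[k]}=\bar P^{[k]}$ and the value $Z=1/2$ are common to all $t$. So is the class prior $\bar P^{[1]}(h_t=1)$, because $\bar P$ is invariant under permutations of the columns. \qed

\subsection{Proof of Theorem \ref{thm:lin}}
Let $L$ be even and $N=L^p$. Write points as $(v,z)\in\R^p\times\R$. For $s\in\{1,\dots,L\}^p$, put
\[
h_s(v,z)=\I\{z-2\langle s,v\rangle+\|s\|^2>0\},\qquad\mathbf 1=(0,1),\qquad\mathbf 0=(0,-pL^2).
\]
Let $V$ be the set of integer vectors in $\R^p$ with sup-norm at most $p(k+1)L$. To draw from $E_t$, take $v_1,\dots,v_k$ independent and uniform on $V$, and set
\[
v_{k+1}=(k+1)t-\sum_{i\le k}v_i,\qquad z_i=2\langle t,v_i\rangle-\|t\|^2\quad(1\le i\le k+1).
\]
The tuple consists of the $k+1$ points $(v_i,z_i)$, together with $r-1$ copies of $\mathbf 1$ and $M-r-k\ge0$ copies of $\mathbf 0$, in random order. The hypothesis $h_t$ labels all $k+1$ points negative. For $s\ne t$,
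\[
\sum_{i=1}^{k+1}\big(z_i-2\langle s,v_i\rangle+\|s\|^2\big)=(k+1)\|s-t\|^2>0,
\]
so $h_s$ labels at least one of them positive. This proves (H1).

A $k$-fragment omits at least one of the $k+1$ points. If it omits the last one, the remaining $v_i$ have a law that does not depend on $t$. Suppose it omits the point $i\le k$. The remaining vectors are determined by the $v_j$ with $j\le k$, $j\ne i$, and by the independent vector $(k+1)t-v_i$. The latter is uniform on a translate of $V$. This translate lies in the integer cube of radius $(p+1)(k+1)L$, which has at most $(1+1/p)^p|V|\le e|V|$ points. In either case, the law of the $k$ vectors is at most $e$ times a probability law that does not depend on $t$.

Each $z_i$ lies in a fixed set of at most $C_{M,p}L^2$ integers. Comparing with the uniform law on that set costs this factor for each point. Averaging over the sampled positions gives $E_t^{[k]}\le e(C_{M,p}L^2)^kQ$ for one probability law $Q$.

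Lemma \ref{lem:pad} now gives a $(W,0)$-hiding system with $W=C'_{M,p}L^{2k}$. For small $\varepsilon$, take the largest even $L$ with $24\varepsilon W\le1$. Then $N$ is at least a constant depending on $M$ and $p$ times $\varepsilon^{-p/(2k)}$, and Lemma \ref{lem:red} gives $n\ge N/(192\varepsilon)$. \qed

\subsection{Proof of Theorem \ref{thm:long}}
If $M<100$, then $D$ is bounded, and $n_U\ge1\ge ce^{cD}$ for small $c$. If Theorem \ref{thm:short} applies, the first alternative holds. Assume that neither is the case, and take $\varepsilon_0$ so small that $\ell\ge2C_2$. Then $k\ge M/2$ or $k^2>M\ell/(2C_2)$. Since $\ell\le M$, both give $k\ge c\sqrt{M\ell}$. Hence, for an absolute constant $C_3$,
\[
D^2\le C_3M\ell,\qquad D\ge\max\{\ell,M^{1/3}\}.
\]
Fix a constant $q_0\ge2$ with $2^{q_0/2}\ge w$. Then fix $a>0$ with
\[
8aq_0^2C_3\le\frac1{10},\qquad 2a\ln w\le\min\Big\{\frac12,\ \frac{c_0}{8q_0^2}\Big\}.
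\]
Decrease $\varepsilon_0$ so that $\ell\ge\max\{1/a,\,2\ln96\}$. Put
\[
q=\lceil q_0D/\ell\rceil\le2q_0D/\ell,\qquad\lambda=\lceil a\ell\rceil\le2a\ell .
\]
Then $\lambda q^2\le8aq_0^2D^2/\ell\le M/10$, so Lemma \ref{lem:main} applies to the coordinate class with $N=2^d$. Its weight $W=4w^\lambda$ satisfies $24\varepsilon W\le96e^{-\ell/2}\le1$.

We have $q\ge q_0$, $\lambda q\ge2aD$, $\lambda\le2aD$ and $M^2/(kq^2)\ge D/(4q_0^2)$. Therefore
\[
w^\lambda2^{-\lambda q}\le2^{-\lambda q/2}\le2^{-aD},\qquad
w^\lambda\exp\Big(-\frac{c_0M^2}{kq^2}\Big)\le\exp\Big(-\frac{c_0D}{8q_0^2}\Big).
\]
Since $M\le D^3$, \eqref{eq:gamma} gives $\gamma\le Ce^{-cD}$. Lemma \ref{lem:red}(a) completes the proof. \qed

\end{document}
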